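# When Is the Sparsest Directed Graphical Model with Feedback Unique?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the graph with the fewest edges is a standard principle for learning directed graphical models. For acyclic graphs it identifies the true Markov equivalence class under faithfulness. Park and Raskutti gave a five-node example with feedback in which it produces a tie. In this paper we ask which graphs have such ties, and how common they are. We show that: (1) for graphs whose cycles are isolated from one another, there is an exact graphical criterion; (2) for a random graph with $p$ nodes and edge probability $c/p$, the probability that edge counting identifies the model has an explicit limit in every regime, which falls from one to zero as $c$ rises to $1$, stays at zero until $c$ is close to $\log p$, and then returns to one; (3) in general, deciding whether the true class is the unique sparsest one is coNP-complete. For every constant $c>1$, with high probability $2^{\Theta(p)}$ equivalence classes tie, and no distribution makes the true class uniquely sparsest.

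## 1 Introduction

Directed graphs are widely used to describe how the variables of a system influence one another. The causal Markov condition (CMC) links such a graph to the conditional independences of a distribution $\mathbb P$. Many graphs satisfy the CMC for the same $\mathbb P$, so a further principle is needed to choose among them. One of the simplest is to take a graph with the fewest edges.

For directed acyclic graph (DAG) models this principle is well understood. The identifiable sparsest Markov representation (SMR) assumption says that it selects exactly the true Markov equivalence class. Raskutti and Uhler [13] proved that this assumption follows from the causal faithfulness condition (CFC); see also [3]. Bernstein et al. [1] proved the analogous statement for ancestral graphs with latent confounders.

Directed cyclic graph (DCG) models behave differently. Park and Raskutti [12] extended the SMR assumption to them by counting real and virtual edges, and found a faithful five-node model that violates it. Richardson [14, Figure 6] had earlier exhibited two graphs with the same adjacencies and strictly nested d-separations, to show that Markov equivalence is not local. Park and Raskutti proposed maximizing the number of d-separation rules (MDR) instead. Their five-node simulations nevertheless suggested that, on average, the identifiable SMR assumption is milder than the CFC. Later work has simplified the characterization of equivalence [2], used other scores for cyclic models [5, 16], and bounded the size of the equivalence class of a uniformly random DCG [6]. To our knowledge, nobody has asked for which cyclic graphs edge counting succeeds, or whether the known failures are exceptional.

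We answer these questions in three steps. First, we show that success depends only on the graph. We identify two mechanisms that create ties, and prove that they account for every failure when the cycles are isolated. Second, we find the limiting probability of success for random graphs at every edge density. It is not monotone: it vanishes when a giant feedback component appears, and recovers only at the threshold for strong connectivity. Third, we prove that recognizing success is coNP-complete, so no efficient criterion covers all graphs unless $\mathrm P=\mathrm{NP}$. All results concern d-separation, which describes linear models with feedback [17].

Section 2 reviews the definitions and earlier results that we use. Section 3 develops the graphical criteria, Section 4 applies them to random DCG models, and Section 5 proves the complexity result. Two auxiliary lemmas are proved in the appendix.

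## 2 Prior work on directed graphical models with feedback

Our directed graphs have vertex set $V=\{1,\dots,p\}$ and no self-loops, but may contain both $j\to k$ and $k\to j$. We write $j\preceq_G k$ if $G$ has a directed path, possibly of length zero, from $j$ to $k$. We write $j\prec_G k$ if also $k\not\preceq_G j$. The ancestors $\mathrm{an}_G(A)$ and descendants $\mathrm{de}_G(A)$ include $A$, and $A$ is *ancestral* if $A=\mathrm{an}_G(A)$. We drop the subscript when the graph is $G$.

A *component* is a strongly connected component, and it is *cyclic* if it has at least two vertices. An *input* of a component $K$ is a vertex outside $K$ with a child in $K$. A *source* is a vertex without parents. The *family* of $v$ is $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$.

For ancestral $A$, the *moral graph* $M_G(A)$ joins two vertices when both lie in $\mathrm{fa}(v)$ for some $v\in A$. The usual definition of d-separation through colliders has an equivalent form [8, 17]: $j$ and $k$ are d-separated given $T$ exactly when $T$ separates them in $M_G(\mathrm{an}(\{j,k\}\cup T))$. Let $D_{sep}(G)$ be the set of these triples $(j,k,T)$. Adding edges can only shrink it. If $A$ is ancestral and contains $j$ and $k$, then

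$$(j,k,A\setminus\{j,k\})\in D_{sep}(G)\iff \text{no } v\in A \text{ has } \{j,k\}\subseteq \mathrm{fa}(v). \tag{1}$$

**Definition 2.1 (Adjacency [14]).** Two vertices are *really adjacent* if an edge joins them. They are *virtually adjacent* if they have a common child that is an ancestor of one of them. The *skeleton* $S(G)$ consists of the pairs of either kind. Equivalently,

$$\{j,k\}\in S(G)\iff \{j,k\}\subseteq\mathrm{fa}(v)\text{ for some } v \text{ in the component of } j \text{ or of } k. \tag{2}$$

The terms *adjacent*, *neighbor* and *induced path* refer to the skeleton unless another graph is named. An edge of $S(G)$ inside an ancestral set $A$ is an edge of $M_G(A)$. Together with (1), this shows that two vertices are adjacent exactly when no set d-separates them.

### 2.1 Faithfulness and Markov equivalence

The pair $(G,\mathbb P)$ satisfies the CMC if $X_j$ and $X_k$ are conditionally independent given $X_T$ for every $(j,k,T)\in D_{sep}(G)$. It satisfies the CFC, and $\mathbb P$ is *faithful* to $G$, if these are exactly the independences of this form. Every directed graph has a faithful nondegenerate Gaussian distribution, given by its linear structural equations with generic parameters [17, Theorems 1 and 3]. Hence the Markov equivalence class (MEC) $\mathcal M(G)$ consists of the graphs $H$ with $D_{sep}(H)=D_{sep}(G)$.

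Richardson's characterization of MECs uses two configurations that we treat together. We borrow the name from chain graphs [4].

**Definition 2.2 (Complex).** A *complex* of $G$ is an induced path $(x,z_1,\dots,z_r,y)$, with $r\ge1$, whose interior $z_1,\dots,z_r$ lies in one component and which satisfies $x\prec z_1$ and $y\prec z_r$. It is *perfect* if some common child of $x$ and $y$ is an ancestor of $z_1$, and *imperfect* otherwise.

Complexes with $r=1$ are Richardson's unshielded perfect and imperfect non-conductors. Those with $r\ge2$ are his uncovered itineraries with mutually exclusive conductors. We need the following consequence of his theorem.

**Theorem 2.3 (From the Cyclic Equivalence Theorem [14, 15]).** Graphs $G$ and $H$ are Markov equivalent if both of the following hold.

- (a) They have the same skeleton, the same complexes and the same perfect complexes.
- (b) Whenever $(x,w,y)$ is an imperfect complex, and $(x,z_1,\dots,z_r,y)$ is a complex that is imperfect or has $r\ge2$, we have $z_1\preceq_G w$ if and only if $z_1\preceq_H w$.

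### 2.2 Sparsest Markov representation for DCG models

**Definition 2.4 (Identifiable SMR [12]).** The model $(G,\mathbb P)$ satisfies the *identifiable SMR assumption* if it satisfies the CMC, and every $H\notin\mathcal M(G)$ that satisfies the CMC with $\mathbb P$ has $|S(H)|>|S(G)|$.

The MDR assumption requires $|D_{sep}(H)|<|D_{sep}(G)|$ for the same graphs $H$.

**Theorem 2.5 (Theorems 3.5 and 4.2 in [12]).** For DCG models, the CFC implies the MDR assumption. It does not imply the identifiable SMR assumption.

## 3 Ties between sparsest DCG models

In this section we give graphical conditions for the identifiable SMR assumption. We begin by removing the distribution from the problem.

**Definition 3.1 (Rigidity).** A graph $H$ is a *rival* of $G$ if $S(H)=S(G)$ and $D_{sep}(H)\subseteq D_{sep}(G)$. It is a *proper* rival if the inclusion is strict. The graph $G$ is *rigid* if it has no proper rival. We write $\tau(G)$ for the number of MECs among the rivals of $G$.

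**Lemma 3.2.**

- (a) If $\mathbb P$ is faithful to $G$, the sparsest graphs satisfying the CMC with $\mathbb P$ are exactly the rivals of $G$.
- (b) If $G$ is rigid, $(G,\mathbb P)$ satisfies the identifiable SMR assumption for every faithful $\mathbb P$. If $G$ is not rigid, the assumption fails for every $\mathbb P$, faithful or not.

*Proof.* For faithful $\mathbb P$, the graph $H$ satisfies the CMC exactly when $D_{sep}(H)\subseteq D_{sep}(G)$. This inclusion implies $S(G)\subseteq S(H)$, which gives (a) and the first half of (b). A proper rival satisfies the CMC whenever $G$ does, which gives the second half. ∎

### 3.1 Features shared by all rivals

We first record some properties of a single graph.

**Lemma 3.3.** The following hold in every directed graph.

- (a) Adjacent vertices are comparable under $\preceq$.
- (b) Let $u\prec w$ be adjacent, and let $K$ be the component of $w$. Then $u$ is an input of $K$. If $K$ is cyclic, $u$ and $w$ have a common neighbor in $K$.
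- (c) If some vertex of an induced path is an ancestor of neither endpoint, the path contains a complex as a subpath. No complex is a proper subpath of another.
- (d) Two non-adjacent parents of a vertex form a perfect complex with it. Every complex whose interior lies in a non-cyclic component has this form.

*Proof.* (a) If $\{u,w\}\subseteq\mathrm{fa}(v)$ and $v$ is in the component of $w$, then $u\preceq v\preceq w$.

(b) The vertex $v$ given by (2) lies in $K$, since otherwise $w\preceq v\preceq u$. Thus $u$ is a parent of $v$. If $K$ is cyclic, $v$ has a parent in $K$, so $\mathrm{fa}(v)\cap K$ contains some $w'\ne w$. By (2), $w'$ is adjacent to $u$ and $w$.

(c) Among the path vertices that are ancestors of neither endpoint, choose a $\preceq$-maximal one, $z$. It is then maximal on the whole path. The longest subpath through $z$ inside the component of $z$ contains neither endpoint. By (a) and maximality, the two vertices flanking this subpath lie strictly below it, so they complete a complex. For the last claim, a proper subpath of a complex with at least three vertices has an end edge inside one component.

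(d) A common child of non-adjacent vertices is an ancestor of neither. The second claim follows from (b). ∎

The next lemma transfers information from a graph to its rivals. Part (d) is a cyclic version of Meek's first orientation rule [10].

**Lemma 3.4.** Let $H$ be a rival of $G$.

- (a) Every complex of $H$ contains a complex of $G$ as a subpath.
- (b) A complex $(x,z_1,\dots,z_r,y)$ of $G$ with $x\prec_H z_1$ and $y\prec_H z_r$ is a complex of $H$.
- (c) Every perfect complex of $G$ is a perfect complex of $H$.
- (d) Let $(u,w,z)$ be an induced path that is not a complex of $G$. If $u\prec_H w$, and $u$ and $w$ have no common neighbor, then $w\prec_H z$.

*Proof.* (a) Let the complex have endpoints $x$ and $y$, and put $T=\mathrm{an}_H(\{x,y\})\setminus\{x,y\}$. The path avoids $T$. By (1), $T$ d-separates $x$ and $y$ in $H$, and hence in $G$. If the path lay in $\mathrm{an}_G(\{x,y\})$, it would connect $x$ and $y$ in $M_G(\mathrm{an}_G(\{x,y\}\cup T))$ while avoiding $T$. So it does not, and Lemma 3.3(c) applies.

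(b) A $\preceq_H$-maximal vertex of the path is an $H$-ancestor of neither endpoint. The path therefore contains a complex of $H$, which by (a) contains a complex of $G$. By Lemma 3.3(c), all three paths coincide.

(c) Let $(x,z_1,\dots,z_r,y)$ be perfect in $G$, and let $z$ be an interior vertex. No set containing $z$ d-separates $x$ and $y$ in $G$, so none does in $H$. By (1), some $v\in\mathrm{an}_H(\{x,y,z\})$ has $\{x,y\}\subseteq\mathrm{fa}_H(v)$. Since $x$ and $y$ are not adjacent, $v\notin\mathrm{an}_H(\{x,y\})$. Thus $v$ is a common child with $v\preceq_H z$, and $z\notin\mathrm{an}_H(\{x,y\})$. Now apply (b).

(d) By Lemma 3.3(b), $\{w\}$ is a component of $H$. By (a), the path is not a complex of $H$, so $z\prec_H w$ fails. Lemma 3.3(a) leaves only $w\prec_H z$. ∎

**Lemma 3.5.** Suppose that no endpoint of an imperfect complex of $G$ is an input of two different cyclic components. Let $H$ be a rival of $G$. If every imperfect complex of $G$ is a complex of $H$ whose endpoints have no common child in $H$, then $H\in\mathcal M(G)$.

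*Proof.* By the hypothesis and Lemma 3.4(c), every complex of $G$ is a complex of $H$, and it is perfect in both graphs or in neither. By Lemmas 3.4(a) and 3.3(c), $H$ has no other complexes. This is condition (a) of Theorem 2.3.

Take two complexes as in condition (b). By Lemma 3.3(b) and (d), their interiors lie in cyclic components of $G$ with input $x$. These components coincide, so every $z_i\preceq_G w$. Suppose that $z_1\not\preceq_H w$. Then $T=\mathrm{an}_H(w)\setminus\{x,y\}$ contains $w$ and no $z_i$. By (1), it d-separates $x$ and $y$ in $H$. But the path $(x,z_1,\dots,z_r,y)$ lies in $M_G(\mathrm{an}_G(w))$ and avoids $T$, so $T$ does not d-separate them in $G$. This contradiction proves condition (b). ∎

### 3.2 Criteria for rigidity

The main way to create a tie is to draw an exogenous variable into a feedback component, using an edge that the skeleton already contains. As in Richardson's example [14, Figure 6], this removes a marginal independence without changing any adjacency.

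Call a source $x$ a *free input* of a component $K$ if it is an input of $K$ and every child $z$ of $x$ in $\mathrm{an}(K)$ satisfies $\mathrm{fa}(z)\setminus\{x\}\subseteq K$.

**Lemma 3.6.** Let $K$ be a component of $G$.

- (a) If $K$ has a free input and at least one other input, then $G$ is not rigid.
- (b) If $K$ has $m$ free inputs, then $\tau(G)\ge 2^m-m$.

*Proof.* Let $I$ be a set of free inputs. For each $x\in I$, choose a neighbor $z_x\in K$ and add the edge $z_x\to x$. Call the result $G_I$. The set $\mathrm{an}_G(K)$ is still ancestral, and every edge from $K\cup I$ into this set ends in $K\cup I$. So $K\cup I$ is a component of $G_I$, and the remaining components are unchanged.

By (2), a new adjacency could only come from the family of some $v\in K\cup I$. For $v=x\in I$, this family is $\{x,z_x\}$, which was already adjacent. For $v\in K$, the only pairs to check are $\{x,u\}\subseteq\mathrm{fa}(v)$ with $x\in I$. Freeness gives $u\in K$, so these were also adjacent. Hence $G_I$ is a rival of $G$.

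Let $x$ be a free input and $y$ any other input. If $x,y\notin I$, then $x$ is a source of $G_I$ whose descendants in $\mathrm{an}_G(K)$ lie in $\{x\}\cup K\cup I$. Thus $x$ and $y$ have no common ancestor, and they are d-separated given $\emptyset$. If $x\in I$ or $y\in I$, one is an ancestor of the other, and they are not d-separated given $\emptyset$.

Taking $I=\{x\}$ proves (a). For (b), these marginal separations distinguish the $2^m-m-1$ sets with $|I|\le m-2$ from each other and from the set of all free inputs. ∎

**Definition 3.7 (Isolated cycles).** A cyclic component $C$ is a *plain cycle* if every vertex of $\mathrm{an}(C)$ has exactly one child in $\mathrm{an}(C)$. Equivalently, $\mathrm{an}(C)$ induces a directed cycle with trees directed toward it. The graph has *isolated cycles* if, for every cyclic component $C$:

- (i) $C$ is a plain cycle;
- (ii) no vertex outside $\mathrm{an}(C)$ has two parents in $\mathrm{an}(C)$;
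- (iii) $\mathrm{an}(C)$ is disjoint from $\mathrm{an}(C')$ for every other cyclic component $C'$.

A vertex of a plain cycle $C$ is *fed* if it has a parent outside $C$. It is *loose* if it has exactly one such parent $x$ and no vertex of $\mathrm{an}(x)$ has two parents. A plain cycle is *bad* if it has at least two fed vertices, and it either has length two or has a loose vertex.

We can now state the main result of this section.

**Theorem 3.8.**

- (a) A graph without imperfect complexes is rigid. In particular, a graph is rigid if each cyclic component has at most one input.
- (b) A graph with a bad cycle is not rigid.
- (c) A graph with isolated cycles is rigid if and only if it has no bad cycle.

*Proof.* (a) The first claim is the vacuous case of Lemma 3.5. By Lemma 3.3(b) and (d), the endpoints of an imperfect complex are two inputs of a cyclic component.

(b) Suppose first that $C=\{z,z'\}$, with inputs $x\to z$ and $y\to z'$. Add the edge $y\to z$. No component changes, and $y$ was already adjacent to $z$ and $z'$, so the skeleton is unchanged. By (1), $\mathrm{an}(C)\setminus\{x,y\}$ d-separates $x$ and $y$ before the addition but not after it.

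Now suppose that $C$ has a loose vertex with outside parent $x$. Then $\mathrm{an}(x)$ induces a directed path ending at $x$. Reverse this path. None of its vertices has two parents in either graph, and every other vertex keeps its parents and descendants. The two graphs therefore have the same d-connecting paths and are Markov equivalent. In the new graph $x$ is a free input of $C$, and $C$ has another input. Lemma 3.6(a) applies, and rigidity depends only on the MEC.

(c) Let $G$ have isolated cycles and no bad cycle, and let $H$ be a rival. We check the conditions of Lemma 3.5, whose first hypothesis follows from (iii). Take an imperfect complex with endpoints $x,y$ and interior in a cycle $C$. The inputs $x$ and $y$ have different children in $C$. Since $C$ is not bad, $|C|\ge3$ and $C$ has no loose vertex.

By (2), the skeleton on $\mathrm{an}(C)$ consists of the real edges and an edge from each input to the cycle predecessor of its child. So each input has exactly two neighbors in $C$, and they are consecutive. By Lemma 3.3(b) and (iii), a vertex outside $\mathrm{an}(C)$ that is adjacent to $u\in\mathrm{an}(C)$ is a child of $u$. By (ii), two vertices of $\mathrm{an}(C)$ therefore have no common neighbor outside $\mathrm{an}(C)$.

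We claim that $u\prec_H z$ for every input $u$ of $C$ and every neighbor $z\in C$ of $u$. If another input $u'$ has the same child in $C$, then $(u,z,u')$ is a perfect complex and Lemma 3.4(c) applies. Otherwise, since that child is not loose, there is a path $w_0\to w_1\to\dots\to w_m=u$ with $m\geq 1$ in which $w_1$ has a second parent. Lemma 3.4(c) gives $w_0\prec_H w_1$. Put $w_{m+1}=z$. For $1\le i\le m$, the path $(w_{i-1},w_i,w_{i+1})$ is induced and is not a complex of $G$, and $w_{i-1},w_i$ have no common neighbor. Repeated use of Lemma 3.4(d) proves the claim. By Lemma 3.4(b), every complex of $G$ with interior in $C$ is a complex of $H$.

It remains to exclude a common child $d$ of $x$ and $y$ in $H$. Such a vertex is a common neighbor, so it lies in $C$. It is their only common neighbor, because $|C|\ge 3$. Let $x'$ and $y'$ be the other neighbors of $x$ and $y$ in $C$. The path from $x$ to $x'$, along $C\setminus\{d\}$ to $y'$, and then to $y$ is a complex of $G$ with at least two interior vertices. It is therefore a complex of $H$.

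Thus the $H$-component $K$ of $x'$ is cyclic and contains neither $x$ nor $y$. By Lemma 3.3(b), $K$ contains a common neighbor of $x$ and $x'$, and the only one is $d$. So $d$ has an $H$-parent $d'\in K$. By (2), $d'$ is a second common neighbor of $x$ and $y$, a contradiction. ∎

Part (a) covers all DAGs, even when cyclic competitors are allowed, and all strongly connected graphs. The example of Park and Raskutti contains a bad cycle of length two, and their explanation of it uses an imperfect non-conductor. Theorem 3.8 shows that such triples are neither necessary nor sufficient for a tie. A four-cycle with one source feeding each of two opposite vertices has no imperfect non-conductor and is not rigid. A three-cycle with two sources feeding one vertex and two others feeding a second has imperfect non-conductors and is rigid.

## 4 The identifiable SMR assumption for random DCG models

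We now draw graphs as in the simulations of [12], but let the number of nodes grow. Each ordered pair is an edge independently with probability $q=c/p$, where $c=c(p)$. In the sparse range, a vertex is then really adjacent to about $2c$ others on average. Let $\pi(p,c)$ be the probability that the graph is rigid. By Lemma 3.2, this is the probability that the identifiable SMR assumption holds with generic parameters. We write *whp* for "with probability tending to one".

For $0\le\gamma\le1$, define

$$b=e^{-\gamma},\qquad a=\sum_{j\ge1}(\gamma e^{-\gamma})^j e^{-\gamma}=\frac{\gamma e^{-\gamma}}{e^{\gamma}-\gamma}.$$

Attach independent Poisson($\gamma$) Galton–Watson trees of ancestors to the vertices of a $k$-cycle. Each cycle vertex is unfed with probability $b$ and loose with probability $a$. So the cycle is bad with probability

$$\beta_2=(1-b)^2,\qquad \beta_k=1-(1-a)^k-kab^{k-1}\quad(k\ge3).$$

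Put $\mu(\gamma)=\sum_{k\ge2}\gamma^k\beta_k/k$.

Let $N$ be the number of sources. It is binomial, with $p$ trials and mean $\lambda=p(1-q)^{p-1}$. Let $K^*$ be the set of vertices with more than $p/2$ ancestors and more than $p/2$ descendants. Any two such vertices reach each other, so $K^*$ is empty or a component. The next lemma is proved in Appendix A.1.

**Lemma 4.1.**

- (a) Let $c\to\gamma\in[0,1]$ and fix $L$. The number of bad cycles $C$ with $|\mathrm{an}(C)|\le L$ converges in distribution to a Poisson variable with mean $\mu_L$, where $\mu_L\uparrow\mu(\gamma)$ as $L\to\infty$.
- (b) Let $c\to\gamma<1$ and fix $L$. With probability $1-O(1/L)-o(1)$, the graph has isolated cycles and each has at most $L$ ancestors.
- (c) If $c\to\gamma\in(1,\infty)$, then whp some component has $\Omega(p)$ free inputs.
- (d) If $c\to\infty$, the expected number of sources that are not free inputs of $K^*$ is $o(\lambda)$.
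- (e) If $c\ge\log p-O(1)$, then whp no component other than $K^*$ is cyclic and every input of $K^*$ is a source.

**Theorem 4.2.** Let $p\to\infty$.

- (a) If $c\to\gamma\in[0,1)$, then
$$\pi(p,c)\to f(\gamma)=\frac{1-\gamma}{1-\gamma+\gamma a}\,\exp\!\Big(\frac{\gamma a}{1-\gamma b}-\frac{\gamma^2}{2}(1-a-b)^2\Big).$$
- (b) If $c\to\gamma\in(1,\infty)$, then whp $\tau(G)=2^{\Theta(p)}$, with constants depending on $\gamma$.
- (c) If $\liminf c\ge1$ and $c-\log p\to-\infty$, then $\pi(p,c)\to0$.
- (d) If $c-\log p\to t\in\mathbb R$, then $\pi(p,c)\to(1+e^{-t})\exp(-e^{-t})$. If $c-\log p\to\infty$, then $\pi(p,c)\to1$.

*Proof.* (a) By Theorem 3.8 and Lemma 4.1(a) and (b), for every fixed $L$,

$$e^{-\mu_L}-O(1/L)-o(1)\le\pi(p,c)\le e^{-\mu_L}+o(1). \tag{3}$$

Hence $\pi(p,c)\to e^{-\mu(\gamma)}$. The expression $1-(1-a)^k-kab^{k-1}$ equals $0$ at $k=1$, and equals $\beta_2-(1-a-b)^2$ at $k=2$. Summing over $k\ge1$ and correcting the second term gives

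$$\mu(\gamma)=\log\frac{1-\gamma+\gamma a}{1-\gamma}-\frac{\gamma a}{1-\gamma b}+\frac{\gamma^2}{2}(1-a-b)^2.$$

(b) The lower bound follows from Lemmas 3.6(b) and 4.1(c). Every edge of a rival joins a pair in $S(G)$, so $\tau(G)\le4^{|S(G)|}$. The family sizes are independent with bounded fourth moments, so whp $|S(G)|\le\sum_v|\mathrm{fa}(v)|^2=O(p)$.

(c) Passing to subsequences, we may assume that $c\to\gamma\in[1,\infty]$. If $\gamma=1$, the upper bound in (3) still holds, and $\mu(1)=\infty$ because $\beta_k\to1$. If $1<\gamma<\infty$, use (b). If $\gamma=\infty$, then $\lambda\sim pe^{-c}\to\infty$. So whp $N\ge\lambda/2$, and by Lemma 4.1(d) whp at most $\lambda/4$ sources fail to be free inputs of $K^*$. Lemma 3.6(a) applies.

(d) On the event in Lemma 4.1(e), Theorem 3.8(a) shows that $N\le1$ implies rigidity. If $c-\log p\to\infty$, then $\lambda\to0$ and we are done. If $c-\log p\to t$, then $N$ converges to a Poisson variable with mean $e^{-t}$. By Lemma 4.1(d), whp every source is a free input of $K^*$, in which case $N\ge2$ rules out rigidity. Hence $\pi(p,c)=\Pr(N\le1)+o(1)$. ∎

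Table 1 lists some values of the limit.

| $c$ | $0.25$ | $0.5$ | $0.75$ | $0.9$ | $0.99$ | $1$ to $\log p-\omega(1)$ | $\log p$ | $\log p+\omega(1)$ |
|---|---|---|---|---|---|---|---|---|
| $\lim\pi(p,c)$ | $0.998$ | $0.954$ | $0.745$ | $0.426$ | $0.058$ | $0$ | $2/e$ | $1$ |

*Table 1: Limiting probability that the identifiable SMR assumption holds.*

Theorem 4.2 shows that the failure found in [12] is typical for large graphs of constant expected neighborhood size at least two. With generic parameters these models satisfy the CFC and the MDR assumption, yet whp no distribution on the graph satisfies the identifiable SMR assumption. The tied graphs can be badly wrong. For constant $c>1$, one of them places $\Theta(p)$ mutually independent exogenous variables inside a single feedback component.

This does not contradict the finite-sample experiments in [12], but it shows that their comparison with the CFC does not extend to large sparse graphs at the population level. Edge counting still recovers the skeleton under the CFC, by Lemma 3.2(a).

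## 5 Complexity of verifying the identifiable SMR assumption

We now show that Theorem 3.8(c) has no efficient extension to all graphs, unless $\mathrm P=\mathrm{NP}$. The upper bound needs a polynomial-time test for inclusion, which is proved in Appendix A.2.

**Lemma 5.1.** We have $D_{sep}(H)\subseteq D_{sep}(G)$ if and only if $D_{sep}(G)$ contains every member of $D_{sep}(H)$ of the form $(j,k,\mathrm{an}_H(\{j,k,\ell\})\setminus\{j,k\})$, where $\ell$ may equal $j$ or $k$.

The lower bound starts from a restricted satisfiability problem, obtained by the variable-copying method of Tovey [18].

**Lemma 5.2.** Deciding whether clauses $\phi_0,\dots,\phi_m$ are simultaneously satisfiable is NP-hard under the following restrictions.

- (a) No clause mentions a variable twice, and any two clauses share at most one variable.
- (b) Each clause has between one and four literals, and each variable occurs in at most four clauses.
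- (c) An assignment $\alpha$ is given that satisfies $\phi_1,\dots,\phi_m$ but not $\phi_0$.

*Proof.* Take a 3-SAT instance with $n\ge3$ clauses, none of which repeats a variable. Introduce a new variable $t$ and add $\neg t$ to each clause. Replace every variable $u$, including $t$, by copies $u_1,\dots,u_n$, using $u_j$ in clause $j$. Add the clauses $\neg u_j\vee u_{j+1}$, with indices modulo $n$, and the clause $\phi_0=(t_1)$. The result is satisfiable exactly when the original instance is. Let $\alpha$ set every variable to false. ∎

Our reduction views the families of a graph as an edge cover by cliques, with one clique available for each vertex. This viewpoint goes back to work on competition graphs [11]; see also [19] for moral graphs.

**Theorem 5.3.** Deciding whether a directed graph is rigid is coNP-complete. This remains true for graphs of bounded degree with no two-cycles and a single cyclic component, which has exactly two inputs.

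*Proof.* A proper rival certifies that $G$ is not rigid, and Lemma 5.1 lets us check it in polynomial time. For hardness, take an instance from Lemma 5.2.

*Construction.* Create disjoint two-element sets: a *variable pair* $A_i$ for each variable $i$, and a *clause pair* $B_j$ for each clause $\phi_j$. Write $B_0=\{x,y\}$. For each literal $\ell$ of variable $i$, put

$$Q_\ell=A_i\cup\bigcup_{j:\ \ell\in\phi_j}B_j.$$

Let $\Gamma$ be the union of the complete graphs on the sets $Q_\ell$. For each edge $e$ of $\Gamma$ that is neither a variable pair nor a clause pair, create a new *filler pair* $R_e$.

The *blocks* are the variable pairs, the filler pairs, and the individual vertices of $B_1,\dots,B_m$. In each two-vertex block, direct an edge from a first vertex to a second. Order the blocks cyclically, and join the end of each block to the start of the next by a directed path with two new interior vertices. Call the edges of these paths *links*. This produces a directed cycle $Z$, whose vertex set we call $K$.

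For an assignment $\sigma$ satisfying $\phi_1,\dots,\phi_m$, let $G_\sigma$ consist of $Z$ and the following edges:

- edges from both vertices of $e$ to the second vertex of $R_e$, for each filler pair;
- edges from both vertices of $B_j$ to the second vertex of $A_i$, whenever $\phi_j$ contains the literal of $i$ that $\sigma$ makes true;
- edges $x'\to x\leftarrow x''$ and $y'\to y\leftarrow y''$, from four new sources.

The reduction outputs $G=G_\alpha$. It has bounded degree and no two-cycles. Its only cyclic component is $K$, with inputs $x$ and $y$.

Let $\Lambda$ be the undirected graph formed by $\Gamma$, the edges of $Z$, and the complete graphs on the sets $R_e\cup e$. In $G_\sigma$, the families of the vertices of $K$ are the links, the sets $R_e\cup e$, and the sets $Q_\ell$ with $\ell$ true. They are cliques of $\Lambda$ and cover all its edges except possibly $xy$. They cover $xy$ exactly when $\sigma$ satisfies $\phi_0$. By (2), $S(G_\sigma)$ therefore consists of $\Lambda-xy$ and the four edges from the sources, for every such $\sigma$.

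*A satisfying assignment gives a proper rival.* The ancestral sets of $G_\sigma$ do not depend on $\sigma$, and the only one meeting $K$ is $V$. Their moral graphs do not depend on $\sigma$ either, except for the edge $xy$ in the moral graph of $V$. So if $\sigma$ satisfies all the clauses, $G_\sigma$ is a rival of $G$ that lacks the rule $(x,y,V\setminus\{x,y\})$.

*A proper rival gives a satisfying assignment.* Let $H$ be a proper rival. The complexes of $G$ are the perfect complexes $(x',x,x'')$ and $(y',y,y'')$, and imperfect complexes with endpoints $x,y$ and interior in $K$. By Lemma 3.4(c) and (d), $x\prec_H z$ for every neighbor $z\in K$ of $x$, and likewise for $y$. By Lemma 3.4(b), every complex of $G$ is a complex of $H$. Lemma 3.5 now forces $x$ and $y$ to have a common child in $H$, which must lie in $K$.

Consider the $|K|$ families $\mathrm{fa}_H(v)$ with $v\in K$. Each lies in $K\cup\{x,y\}$. Two non-adjacent members of $\mathrm{fa}_H(v)$ form a complex of $H$ with $v$, hence a complex of $G$, so they are $x$ and $y$. Thus these families are cliques of $\Lambda$. No vertex outside $K$ has an $H$-parent in $K$, so by (2) the families cover every skeleton edge inside $K$. They also cover $B_0$.

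No clique of $\Lambda$ contains two edges of $Z$. Indeed, a link lies in no triangle, a clique containing $R_e$ lies in $R_e\cup e$, and no edge joins different variable pairs. Since $Z$ has $|K|$ edges, each of our families contains exactly one edge of $Z$, and each edge of $Z$ lies in exactly one family. Let $F_i$ be the family containing $A_i$.

A clique containing a link or a filler pair contains no clause pair. So each $B_j$, including $B_0$, lies in some $F_i$. Then $\Gamma$ joins $A_i$ to $B_j$, so $\phi_j$ contains a literal of $i$. If $F_i$ contains two clause pairs $B_j$ and $B_k$, then $\Gamma$ joins them, so $\phi_j$ and $\phi_k$ share a literal. Both clauses mention $i$, so by Lemma 5.2(a) it is a literal of $i$. Hence all clauses whose pairs lie in $F_i$ contain the same literal of $i$. Making these literals true satisfies $\phi_0,\dots,\phi_m$. ∎

The number of inputs in Theorem 5.3 is the smallest possible. If every cyclic component has at most one input, the CFC implies the identifiable SMR assumption, by Theorem 3.8(a). With two inputs, deciding whether it does so is coNP-complete, even when the true graph is given.

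## Appendix

### A.1 Proof of Lemma 4.1

For bounded $c$, the expected number of subgraphs of bounded size with more edges than vertices is $O(1/p)$. We use this in (a) and (b).

(a) The expected number of directed $k$-cycles tends to $\gamma^k/k$. Condition on a given cycle being present, and explore parents until none remain or more than $L$ vertices have been found. This exploration converges to that of $k$ independent Poisson($\gamma$) Galton–Watson trees. So the expected count tends to

$$\mu_L=\sum_{k=2}^{L}\frac{\gamma^k}{k}\Pr(\text{the } k \text{ trees have at most } L \text{ vertices in total and make the cycle bad}).$$

The trees are almost surely finite for $\gamma\le1$, so $\mu_L\uparrow\mu(\gamma)$.

The event that a set $A$ is ancestral and induces a prescribed graph depends only on edges with head in $A$. Such events are independent for disjoint sets. Tuples of cycles with disjoint ancestor sets therefore contribute $\mu_L^j+o(1)$ to the $j$th factorial moment. In any other tuple, each connected piece of the union contains a cycle and some piece contains two. The union then has more edges than vertices, so these tuples contribute $O(1/p)$. The method of moments gives the Poisson limit.

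(b) Every ancestor of a cyclic component starts a directed path whose last vertex has an edge back to the path. The expected number of these configurations is at most $\sum_n nc^n=O(1)$. So with probability $1-O(1/L)$, the cyclic components have at most $L$ ancestors in total. On this event, a failure of (i), (ii) or (iii) in Definition 3.7 gives a subgraph on at most $L+1$ vertices with more edges than vertices. This has probability $o(1)$.

(c) Choose $\varepsilon>0$ with $(1-2\varepsilon)\gamma>1$. Fix disjoint sets $U,U'$ of size $\lfloor\varepsilon p\rfloor$, and let $W$ be the remaining vertices. A random digraph with constant mean out-degree greater than one whp has a component of linear size [7, 9]. By monotonicity, there is $\delta>0$ such that whp the graph induced on $W$ has a component $K_0$ with at least $\delta p$ vertices. Condition on such an induced graph.

Call $(x,z)\in U\times U'$ *good* if:

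- $x$ is a source whose only child is $z$;
- all other parents of $z$ lie in $K_0$;
- $z$ has both a parent and a child in $K_0$.

In that case $x$ is a free input of the component containing $K_0$. A pair is good with probability

$$(1-q)^{p-1}\cdot q(1-q)^{p-2}\cdot(1-q)^{p-2-|K_0|}\big(1-(1-q)^{|K_0|}\big)^2=\Theta(1/p),$$

so the number of good pairs has mean $\Theta(p)$. Good pairs are vertex-disjoint, and whether a pair is good depends only on edges incident to it. Changing one edge thus changes the count by at most two. The Efron–Stein inequality bounds the variance by $4qp^2=O(p)$, and Chebyshev's inequality finishes the proof.

(d) Consider the random graph on $n\le p$ vertices with edge probability $q$. The set $\mathrm{an}(v)$ contains a spanning tree directed toward $v$, and no edge enters it. Hence

$$\Pr(|\mathrm{an}(v)|=k)\le\binom{n-1}{k-1}k^{k-2}q^{k-1}(1-q)^{k(n-k)}\le(ec)^{k-1}e^{-qk(n-k)}. \tag{4}$$

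The same bound holds for descendants.

Fix $x$, and let $K_x\subseteq K^*$ consist of the vertices with more than $p/2$ ancestors and more than $p/2$ descendants in $G-x$. For $v\ne x$ and large $p$, (4) gives

$$\eta:=\Pr(v\notin K_x)\le2\sum_{k\ge1}(ec)^{k-1}e^{-ck/3}=O(e^{-c/3}).$$

The event $u\notin K_x$ is decreasing in the edge set. By Harris's inequality, $\Pr(u\to z,\ u\notin K_x)\le q\eta$ for distinct $u,z\ne x$.

If $x$ is a source but not a free input of $K^*$, then it has no child, or a child outside $K_x$, or a child with a parent outside $K_x\cup\{x\}$. The edges into $x$, the edges out of $x$ and the graph $G-x$ are independent. Given that $x$ is a source, these three events therefore have total probability at most $(1-q)^{p-1}+c\eta+c^2\eta=o(1)$. Summing over $x$ proves (d).

(e) Apply (4) with $n=p\ge8$. The probability that some $v$ has $2\le|\mathrm{an}(v)|\le p/2$ or $2\le|\mathrm{de}(v)|\le p/2$ is at most

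$$2p\Big(ec\,e^{-3c/2}+\sum_{k\ge3}(ec)^{k-1}e^{-ck/2}\Big)=O(pc^2e^{-3c/2})=o(1).$$

If there is no such $v$, every vertex on a cycle lies in $K^*$. An input of $K^*$ has more than $p/2$ descendants and lies outside $K^*$. So it has at most $p/2$ ancestors, and must be a source. ∎

### A.2 Proof of Lemma 5.1

Necessity is immediate. For sufficiency, let $X$ be a nondegenerate Gaussian vector faithful to $G$. Let $\Omega_A$ be the inverse covariance matrix of $X_A$, padded with zeros. For distinct $j,k\in A$, the entry $(\Omega_A)_{jk}$ vanishes exactly when $(j,k,A\setminus\{j,k\})\in D_{sep}(G)$.

We show by induction on $|A|$ that, for every ancestral set $A$ of $H$, the off-diagonal entries of $\Omega_A$ are supported on the edges of $M_H(A)$. The empty set is trivial. Call a component of $H$ inside $A$ *terminal* if it has no edge to the rest of $A$. Deleting terminal components leaves an ancestral set, and no family of a vertex in $A$ meets two of them.

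If there is one terminal component, then $A=\mathrm{an}_H(\ell)$ for some $\ell$. The claim follows from the hypothesis and (1). Otherwise, take two terminal components $C$ and $C'$. We show that $X_C$ and $X_{C'}$ are independent given the rest of $X_A$.

- If they are the only terminal components, then $A=\mathrm{an}_H(\{j,k\})$ for all $j\in C$ and $k\in C'$. By the hypothesis and (1), the $C\times C'$ block of $\Omega_A$ vanishes.
- If there is a third one, $C''$, put $B=A\setminus(C\cup C'\cup C'')$. Apply the induction hypothesis to $A\setminus C$, $A\setminus C'$ and $A\setminus C''$. It shows that $X_C,X_{C'},X_{C''}$ are pairwise independent given $X_B$. Being Gaussian, they are mutually independent given $X_B$, which implies the assertion.

Factorizing the density now gives

$$\Omega_A=\Omega_{A\setminus C}+\Omega_{A\setminus C'}-\Omega_{A\setminus(C\cup C')}.$$

The three smaller sets are ancestral, and their moral graphs are subgraphs of $M_H(A)$. This completes the induction.

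The density of $X_A$ therefore factorizes over $M_H(A)$, so every separation in $M_H(A)$ is a conditional independence of $X$. Hence every d-separation of $H$ holds in $X$, and by faithfulness it holds in $G$. ∎
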